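# Human-AI Interactions and Homogenization: Short Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users of generative artificial intelligence (AI) save effort by describing their preferences only roughly, and the AI fills the gap with its prior. Castro, Gao, and Martin showed that this makes outputs less diverse than preferences. They also showed that, when preferences are bounded, retraining the AI on its outputs destroys all diversity in finitely many rounds. We give short, self-contained proofs of both theorems. The collapse rests on one inequality: a fixed high moment of the AI's prior shrinks by a constant factor in every round. This yields an explicit collapse time, and the argument extends to asymmetric populations and biased priors. The one-round theorem follows from a user-by-user comparison with a function of mean zero.

*Key words:* Human-AI interaction, Homogenization, Self-training loop, Posterior mean

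## 1. Introduction

A generative AI learns about a user from a prompt and guesses the rest from its training data. Since detailed prompts take effort, part of what people produce with AI reflects the AI's guesses. When that content is used to train the next model, the guesses can reinforce themselves.

Castro, Gao, and Martin (2023), henceforth CGM, make this precise in a Bayesian model. Two theorems carry their message. The *homogenization theorem* (their Theorem 1) says that a normal population produces outputs with less variance than its preferences, and that the gap widens as communication becomes more costly. The *collapse theorem* (their Theorem 3) says that, for a symmetric, atomless, bounded population, repeated retraining makes all outputs identical after finitely many rounds. Its proof uses eleven lemmas and a corollary, followed by an argument by contradiction about the weak limit points of the priors.

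An example suggests a more direct route. Suppose the AI believes that a preference is $a$ or $-a$ with equal probability. After a signal with normal noise, it outputs $a\tanh(ah)$, where $h$ is the signal times its precision. The output is strictly closer to zero than both points of the prior. Every symmetric prior is a mixture of such pairs, so retraining should always pull the prior inward. The difficulty is that a rare, large signal makes the factor $\tanh(ah)$ almost one, and the support does not shrink at all before collapse. This leads to our question:

*Is there a single measure of the prior's spread that contracts in every round?*

### 1.1. Contributions

We show that every sufficiently high even moment contracts. In the $k$-th moment, the inward pull appears as a factor $\tanh^k$. Passing from the prior to the posterior costs a factor that does not depend on $k$. For large $k$, the first effect wins by dominated convergence.

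This observation replaces the core of CGM's proof. We need no description of the supports or densities of the priors, no lower bounds on the mass of communicating users or on the mass near the center, no estimate near the edge of the support, and no limit points. The proof also gives a formula for the collapse time. A variant removes the assumptions that the population is symmetric and that the initial prior is correct.

We also shorten the proof of the homogenization theorem. CGM show that the threshold between silent and communicating users is differentiable, differentiate the variance across this moving boundary, and sign the resulting integral by a case analysis with numerical constants. We use one pointwise inequality whose error term has mean zero.

Both theorems are proved at full strength, and no result of CGM is assumed. Sections 4 and 5 are independent. The whole proof of the collapse theorem is in Section C.1 of the Supplement.

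## 2. Literature review

**Related studies on homogenization and collapse.** The closest work is CGM, whose proofs are the only earlier ones we know. We keep several of their ideas and prove them again here. For collapse, these are the cap on optimal precisions, the selection of the smallest optimal precision, and the slope argument showing that a concentrated prior silences every user. CGM also show, without a formula, that one collapse time serves all cost sequences with a common positive lower bound. For homogenization, we keep their first-order condition, their split at $\lambda=\sigma_p^2/2$, and essentially their treatment of the limits and of finite manual costs. The new steps are the moment contraction in Proposition 2 and the comparison in item 2 of Proposition 1.

Other work studies related effects in different models. Shumailov et al. (2024) document the loss of tails under recursive training. Wei et al. (2026) prove local geometric convergence to a point mass when models are retrained on user-curated samples. Park et al. (2026) study how an AI's clarifying questions affect output diversity.

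**Related studies on the proof technique.** The hyperbolic tangent formula for a two-point prior is classical (see Casella and Strawderman 1981), and CGM use it in a side remark on populations with atoms. Our lower bound on mutual information is the standard Bhattacharyya, or cutoff-rate, bound (Gallager 1968; see also Haussler and Opper 1997, Kolchinsky and Tracey 2017). The mean-zero function in Section 4 is an instance of the identity of Stein (1981). Exchanging two independent copies, as we do for asymmetric populations, is a familiar device from correlation inequalities (Ginibre 1970).

## 3. Model Setup

We recall CGM's model. A user has a preference $\theta\in\mathbb R$, drawn from an atomless population distribution $\pi_p$. She picks a precision $u\ge0$ and sends the signal $s=\theta+Z/\sqrt u$, where $Z$ is an independent standard normal variable. The choice $u=0$ means that she sends nothing. We record the signal as
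$$h\triangleq us=u\theta+\sqrt u\,Z,$$
where the last expression also makes sense at $u=0$.

If the AI's prior is $\pi$, its posterior has the following density with respect to $\pi$:
$$p(x)=\frac{e^{hx-ux^2/2}}{N},\qquad N\triangleq\int e^{hx-ux^2/2}\,\pi(dx).\tag{1}$$
We write $\langle f(X)\rangle\triangleq\int fp\,d\pi$. The AI returns the posterior mean $g_u(h)\triangleq\langle X\rangle$. At $u=0$ this is the prior mean, called the *default*.

Given an interaction cost $\lambda>0$, the user minimizes over $u$ the loss
$$\mathcal L(\theta,u)\triangleq\mathbb E_Z\big[(g_u(u\theta+\sqrt uZ)-\theta)^2\big]+\lambda\,\mathcal I(u).\tag{2}$$
Here $\mathcal I(u)$ is the mutual information between $\theta\sim\pi_p$ and $\sqrt u\,\theta+Z$. If her minimal loss exceeds a manual cost $\Gamma\in(0,\infty]$, she works alone and produces $\theta$. Otherwise she keeps the AI's output. Her final output is denoted by $\theta^\star$.

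In the *self-training loop*, $\Gamma=\infty$, $\pi_0=\pi_p$, and $\pi_{t+1}$ is the distribution of $\theta^\star$ under the prior $\pi_t$. For a symmetric population, a *tie-breaking rule* is an even Borel function that assigns an optimal precision to each type in the support of $\pi_p$. The rule may change between rounds.

### 3.1. Discussion of the Model

Three remarks will be useful. First, the population and the function $\mathcal I$ are the same in every round. Only the prior changes. Second, we omit the noiseless signal, since it has infinite cost for an atomless population and is never chosen. Third, the model is invariant under translations, and dividing preferences by $b>0$ just replaces $(u,\lambda,\Gamma)$ by $(b^2u,\lambda/b^2,\Gamma/b^2)$. We may therefore normalize the population.

## 4. Human-AI Interactions: Homogenization

In this section, the prior and the population both equal $\mathcal N(\mu_p,\sigma_p^2)$. Except in the statement of Theorem 1, we take $\mu_p=0$ and $\sigma_p=1$.

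### 4.1. Individual level: the effect of a higher cost

Put $D\triangleq\theta^2$ and $w\triangleq1/(1+u)\in(0,1]$. The AI's output is $(1-w)\theta+\sqrt{w(1-w)}\,Z$, and $\mathcal I(u)=-\frac12\ln w$. The user's loss and the second moment of this output are
$$\ell(w)=w(1-w)+Dw^2-\tfrac\lambda2\ln w,\qquad M(w)=w(1-w)+D(1-w)^2.\tag{3}$$
As in CGM, ties go to the default $w=1$. Let $M_\lambda(\theta)$ be the value of $M$ at the optimal weight, and define
$$\psi(\theta)\triangleq\begin{cases}(1-\theta^2)/2,&|\theta|\le1,\\-|\theta|/2,&|\theta|>1.\end{cases}$$

**Proposition 1 (Comparison of Two Costs).** *Let $0<\lambda_1<\lambda_2$. For every $\theta$:*

1. *If $\lambda_1\ge1/2$, then $M_{\lambda_2}(\theta)\le M_{\lambda_1}(\theta)$.*
2. *If $\lambda_2\le1/2$, then $M_{\lambda_2}(\theta)\le M_{\lambda_1}(\theta)+(\lambda_2-\lambda_1)\psi(\theta)$.*

*Both inequalities are strict for all sufficiently large $|\theta|$.*

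Item 2 needs a correction term because a higher cost makes signals noisier, which can spread out the outputs of users near the mean. The function $\psi$ caps this increase and guarantees a decrease for the other users. The two parts cancel on average. Indeed, with $\phi$ the standard normal density,
$$\mathbb E[\psi(\theta)]=\int_0^1(1-x^2)\phi(x)\,dx-\int_1^\infty x\phi(x)\,dx=\phi(1)-\phi(1)=0.\tag{4}$$

### 4.2. Societal level: the variance of outputs

Averaging Proposition 1 gives the monotonicity in the next theorem. We state the full version from CGM's supplement.

**Theorem 1 (Homogenization; CGM, Theorem 1).**

1. *If $\Gamma=\infty$, then $\mathbb V(\theta^\star)$ is strictly decreasing in $\lambda$ and smaller than $\sigma_p^2$.*
2. *For every $\Gamma\in(0,\infty]$,*
$$\lim_{\lambda\downarrow0}\mathbb V(\theta^\star)=\sigma_p^2,\qquad\lim_{\lambda\to\infty}\mathbb V(\theta^\star)=\mathbb E\big[(\theta-\mu_p)^2\,\mathbf 1\{(\theta-\mu_p)^2>\Gamma\}\big]<\sigma_p^2.$$
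3. *The inequality $\mathbb V(\theta^\star)<\sigma_p^2$ also holds if $\lambda\ge\sigma_p^2/2$, if $\Gamma<\lambda/4$, or if $\Gamma$ is large enough given $\lambda$ and $\sigma_p$.*

## 5. Homogenization Spiral

We now turn to the self-training loop. The population is atomless and bounded, and we rescale its support into $[-1,1]$. Until Section 5.3, it is also symmetric about zero.

### 5.1. One Round of the Loop

Let $\theta'$ be an independent copy of $\theta$. Since $\theta\ne\theta'$ almost surely, dominated convergence provides a positive integer $U$ with
$$\mathbb E\big[e^{-U(\theta-\theta')^2/8}\big]\le e^{-2/\lambda}.\tag{5}$$

**Lemma 1 (Communication Cost).** *For every $u\ge0$, $\ \lambda\mathcal I(u)\ge2\min\{u/U,1\}$.*

Under a symmetric prior, the default has loss $\theta^2\le1$, so nobody chooses a precision above $U$. Hence every user's signal satisfies
$$|h|\le H\triangleq U+\sqrt U\,|Z|.$$
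Write $m_k(\pi)\triangleq\int x^k\,\pi(dx)$, and define the finite constants
$$c_k\triangleq\mathbb E\big[e^{U/2+H}\tanh^kH\big],\qquad k\ge0.$$

**Proposition 2 (Prior Dynamics).** *Let $\pi$ be a symmetric prior on $[-1,1]$, and let $\pi_+$ be the next prior under any tie-breaking rule.*

1. *For every even $k\ge2$, $\ m_k(\pi_+)\le c_k\,m_k(\pi)$.*
2. *If $m_2(\pi)<1/(Uc_0)$, then $\pi_+=\delta_0$.*

Item 1 is the general form of the two-point example. The factor $\tanh^kH$ is the inward pull, and $e^{U/2+H}$ bounds the posterior density. Item 2 compares two quantities that are linear in the precision. A signal of precision $u\le U$ costs at least $2u/U$ and reduces the squared error by at most $2uc_0m_2(\pi)$.

### 5.2. Finite-Time Collapse

Since $0<\tanh H<1$, we have $c_k\to0$. So some moment decays geometrically by item 1, and item 2 eventually applies.

**Theorem 2 (Finite-Time Collapse; CGM, Theorem 3).** *Let the population be symmetric, atomless, and boundedly supported, and let $\lambda>0$. Tie-breaking rules exist in every round, and there is a finite $T$ such that $\pi_t=\delta_0$ for all $t\ge T$, whichever rules are used. With $U$ given by (5) after rescaling, one may take*
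$$T=1+3U\lceil e^{8U}\rceil.$$
*The same $T$ works for any sequence of interaction costs $\lambda_t\ge\lambda$.*

### 5.3. Asymmetric Populations and Biased Priors

The contraction uses the reflection $x\mapsto-x$. Without symmetry, we can exchange two independent draws from the prior instead. This gives an extension, which is not needed for Theorem 2.

**Proposition 3 (Collapse Without Symmetry).** *Let $\pi_p$ be atomless with bounded support, let $\pi_0$ be any prior with bounded support, and let $\lambda>0$. For any Borel choices of optimal precisions, $\pi_t$ is a point mass from some finite round on.*

## 6. Conclusions

Finite-time collapse has two causes. Posterior means of signals with bounded precision contract a high moment of the prior, whether or not users behave optimally. Once the prior is concentrated, no signal is worth its cost. Users' optimization enters only to bound the precision and to supply this last step.

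We have not tried to optimize the collapse time. The contraction also relies on bounded support, so it does not settle CGM's open question of whether the variance tends to zero for a normal population.

# Supplement

## A. Users' Optimal Decision

We use the notation of Section 4.1. The type $\theta$ is fixed, and the cost varies.

**Lemma 2.** *There is $\bar\lambda\in[4D-2,4D]$ such that the user takes the default if and only if $\lambda\ge\bar\lambda$. For $0<\lambda<\bar\lambda$, her optimal weight satisfies*
$$r\triangleq1+4(D-1)w>0,\qquad r^2=1+4\lambda(D-1),\qquad w=\frac{\lambda}{1+r}.\tag{6}$$

*Proof of Lemma 2.* A minimizer exists because $\ell(w)\to\infty$ as $w\downarrow0$. For each $w<1$, the costs at which $\ell(w)<\ell(1)=D$ form a possibly empty interval $(0,a_w)$. Their union is an interval $(0,\bar\lambda)$ with $\bar\lambda\ge0$. Since $\ell'(1)=2D-1-\lambda/2$, we have $\bar\lambda\ge4D-2$. Since $-\ln w\ge1-w$, we have $\ell(w)-D\ge(1-w)(\lambda/2-2D)$, so $\bar\lambda\le4D$.

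For $\lambda<\bar\lambda$, a minimizer is interior, and the polynomial
$$Q(w)\triangleq2w\ell'(w)=4(D-1)w^2+2w-\lambda$$
passes from negative to positive there. As $Q$ has degree at most two, this root is simple, so $2r=Q'(w)>0$. The other two identities in (6) follow from $Q(w)=0$. ∎

## B. Results in Section 4

*Proof of Proposition 1.* By (6), $w$ is smooth in $\lambda$ on $(0,\bar\lambda)$, and $Q(w)=0$ gives $dw/d\lambda=1/(2r)$. Also,
$$M'(w)=(1-w)(1-2D)-w=\tfrac12(r+1-4D).\tag{7}$$
Therefore, on $(0,\bar\lambda)$,
$$\partial_\lambda M_\lambda(\theta)=\frac{M'(w)}{2r}=\frac14\Big(1+\frac{1-4D}{r}\Big).\tag{8}$$

If $\lambda\ge1/2$, then $r^2>0$ forces $D>1/2$, so (8) is negative by (7).

If $\lambda\le1/2$, we claim that (8) is at most $\psi(\theta)$, strictly when $D>1$. For $D\le1$, the claim reads $(1-4D)/r\le1-2D$, and we have $r\le1$.

- *Case $D>1$.* Here $r^2\le2D-1<(2|\theta|-1)^2$. Thus $(4D-1)/r>2|\theta|+1$, and (8) is less than $-|\theta|/2$.
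- *Case $1/4\le D\le1$.* Here $(1-4D)/r\le1-4D\le1-2D$.
- *Case $D<1/4$.* From $\ell(w)<D$ we get $w(1-w)<D(1-w^2)$. So $w<D(1+w)$, and $w<1/3<1/e$. Using $Q(w)=0$ and $w\ge\lambda/2$,
$$D>\ell(w)=\frac w2+\frac\lambda4+\frac\lambda2\ln\frac1w>\lambda.$$
Hence $r^2\ge1-4\lambda>1-4D$, and $(1-4D)/r\le\sqrt{1-4D}\le1-2D$.

If $\lambda_2<\bar\lambda$, integrating over $[\lambda_1,\lambda_2]$ proves both items. This covers all large $|\theta|$, because $\bar\lambda\ge4D-2$, and the inequalities are then strict.

If $\lambda_2\ge\bar\lambda$, then $M_{\lambda_2}(\theta)=0\le M_{\lambda_1}(\theta)$, which is item 1. It also gives item 2, since $4D-2\le\bar\lambda\le1/2$ implies $D<1$ and so $\psi(\theta)\ge0$. ∎

*Proof of Theorem 1.* Decisions depend on $\theta$ only through $D$, so $\theta^\star$ is symmetric. Its conditional second moment is $M_\lambda(\theta)$ or $D$, both at most $1/4+D$. Thus $\mathbb V(\theta^\star)=\mathbb E[(\theta^\star)^2]$, and dominated convergence applies to the pointwise limits below.

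*Item 2.* For $\lambda<1$, each user's mean squared error is at most her loss at the feasible weight $w=\lambda$. Hence
$$\mathbb E[(\theta^\star-\theta)^2]\le\lambda-\tfrac\lambda2\ln\lambda\longrightarrow0\qquad(\lambda\downarrow0),$$
which gives the first limit. Once $\lambda\ge4D$, Lemma 2 shows that the user produces $\theta\,\mathbf 1\{D>\Gamma\}$. This gives the second limit, which is below $1$ because $\Gamma>0$.

*Item 1.* Now $\mathbb V(\theta^\star)=\mathbb E[M_\lambda(\theta)]$. By Proposition 1 and (4), this is strictly decreasing on $(0,1/2]$ and on $[1/2,\infty)$. It therefore stays below its limit $1$ at $\lambda=0$.

*Item 3.* We have
$$1-\mathbb V(\theta^\star)=\mathbb E\big[(D-M_\lambda(\theta))\,\mathbf 1\{\min\ell\le\Gamma\}\big].$$
The event contains $\{D\le\Gamma\}$, so it has positive probability.

If $\lambda\ge1/2$, a user either takes the default, with $M_\lambda(\theta)=0$, or has $D>1/2$. In the second case, (7) gives $M_\lambda(\theta)<M(0)=D$. So the expectation is positive.

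Next, $\min\ell$ is nondecreasing in $D$ and equals $D$ for $D\le\lambda/4$. If $\Gamma<\lambda/4$, everyone who uses the AI therefore has $D<\lambda/4$ and takes the default. The expectation is again positive.

Finally, as $\Gamma\to\infty$, the expectation tends to its value at $\Gamma=\infty$, which is positive by item 1. ∎

## C. Results in Section 5

### C.1. Proofs for Sections 5.1 and 5.2

*Proof of Lemma 1.* Let $S\triangleq\sqrt u\,\theta+Z$. Its density given $\theta$ is $f_\theta(y)=\phi(y-\sqrt u\,\theta)$, and its marginal density is $f=\mathbb E[f_\theta]$. By definition, $\mathcal I(u)=\mathbb E\ln(f_\theta(S)/f(S))$. The Jensen and Cauchy–Schwarz inequalities give
$$e^{-\mathcal I(u)}\le\bigg(\mathbb E\sqrt{\frac{f(S)}{f_\theta(S)}}\bigg)^2=\Big(\int\sqrt f\;\mathbb E\big[\sqrt{f_\theta}\big]\,dy\Big)^2\le\mathbb E\int\sqrt{f_\theta f_{\theta'}}\,dy=\mathbb E\big[e^{-u(\theta-\theta')^2/8}\big].$$
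Call the last expression $A(u)$. For $u\ge U$, we have $A(u)\le A(U)$. For $u\le U$, Jensen's inequality gives $A(u)\le A(U)^{u/U}$. Now apply (5). ∎

*Proof of Proposition 2.* By Lemma 1, every $u>U$ is strictly worse than the default. So let $u\le U$ and $|\theta|\le1$. By the symmetry of $\pi$,
$$N=\int\cosh(hx)\,e^{-ux^2/2}\,\pi(dx)\ge e^{-U/2}.$$
Hence $p\le e^{U/2+|h|}$ on $[-1,1]$, and for even $k$,
$$\langle X^k\rangle\le e^{U/2+|h|}\,m_k(\pi).\tag{9}$$

*Item 1.* Symmetry also gives
$$g_u(h)=\frac1N\int x\sinh(hx)\,e^{-ux^2/2}\,\pi(dx)=\big\langle X\tanh(hX)\big\rangle.\tag{10}$$
For the second equality, note that $x\tanh(hx)$ is even in $x$, so $e^{hx}$ may be replaced by $\cosh(hx)$ in its posterior mean. For the user's signal, $|h|\le H$. By Jensen's inequality, $|X|\le1$, and (9),
$$g_u(h)^k\le\tanh^k(H)\,\langle X^k\rangle\le e^{U/2+H}\tanh^k(H)\,m_k(\pi).$$
The right side depends on neither $\theta$ nor $u$. Taking expectations proves item 1.

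*Item 2.* By (10), $g_u$ is odd, so $\mathbb E[g_u(\sqrt uZ)]=0$. Since $\pi$ has bounded support, we may differentiate under the integral sign to get
$$0\le g_u'(h)=\langle X^2\rangle-\langle X\rangle^2\le\langle X^2\rangle.$$
The segment from $\sqrt uZ$ to $u\theta+\sqrt uZ$ has length at most $u$ and lies in $[-H,H]$. The mean value theorem and (9) therefore yield
$$\big|\mathbb E_Z[g_u(u\theta+\sqrt uZ)]\big|\le u\,c_0\,m_2(\pi).$$
Expand the square in (2), drop the term $g_u^2$, and apply Lemma 1. For $0<u\le U$,
$$\mathcal L(\theta,u)-\theta^2\ge2u\Big(\frac1U-c_0\,m_2(\pi)\Big)>0.$$
Every user thus strictly prefers the default, and $\pi_+=\delta_0$. ∎

*Proof of Theorem 2.*

*The loop is well defined.* Suppose $\pi_t$ is symmetric and supported in $[-1,1]$, as $\pi_0$ is. The first term of (2) is continuous on $[-1,1]\times[0,U]$ by bounded convergence. So is
$$\mathcal I(u)=-\mathbb E\ln\int e^{\sqrt u(x-\theta)Z-u(x-\theta)^2/2}\,\pi_p(dx),$$
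because the logarithm is at most $2\sqrt U|Z|+2U$ in absolute value. Hence optimal precisions exist, and limits of minimizers are minimizers. The smallest minimizer is therefore lower semicontinuous in $\theta$, and so Borel. It is even because $g_u$ is odd, so it is a tie-breaking rule. Under any rule, outputs lie in $[-1,1]$ and change sign with $(\theta,Z)$. Thus $\pi_{t+1}$ is again symmetric and supported in $[-1,1]$.

*Collapse.* By dominated convergence, there is an even $k\ge2$ with $c_k\le1/e$. Item 1 of Proposition 2 gives
$$m_2(\pi_t)\le m_k(\pi_t)^{2/k}\le e^{-2t/k}.$$
By item 2, $\pi_{t+1}=\delta_0$ whenever $e^{-2t/k}<1/(Uc_0)$. Lemma 1 remains true, with the same $U$, when $\lambda$ is increased. So the argument covers all costs $\lambda_t\ge\lambda$.

*The value of $T$.* For $a\ge0$, we have $\mathbb E[e^{aH}]\le2e^{aU+a^2U/2}$. Also,
$$\tanh^kH\le(1-e^{-2H})^k\le\exp(-ke^{-2H})\le\frac{e^{2H}}{ek}.$$
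Hence $c_0\le2e^{2U}$ and $c_k\le2e^{8U}/(ek)$, so we may take $k=2\lceil e^{8U}\rceil$. For $t\ge3U\lceil e^{8U}\rceil$, we then have $e^{-2t/k}\le e^{-3U}<1/(Uc_0)$, since $2U<e^U$. ∎

### C.2. Proof for Section 5.3

*Proof of Proposition 3.* Rescale so that $\pi_p$ and $\pi_0$, and hence all priors, are supported in $[-1,1]$. The proof of Lemma 1 did not use symmetry. Applying it with $\lambda/3$, choose $U$ such that $\lambda\mathcal I(u)\ge6\min\{u/U,1\}$. The default has loss at most $4$, so optimal precisions are at most $U$. Borel choices exist as in the proof of Theorem 2.

Put $W\triangleq2H+U/2$. For $u\le U$ and $|h|\le H$, (1) shows that $\ln p$ varies by at most $W$ on $[-1,1]$. Since $\int p\,d\pi=1$, this also gives $p\le e^W$.

*Contraction.* For even $k$, let $d_k(\pi)\triangleq\iint(x-y)^k\,\pi(dx)\pi(dy)$. Take two independent users, with outputs $Y_1,Y_2$, posterior densities $p_1,p_2$, and bounds $W_1,W_2$. Set
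$$P(x,y)\triangleq p_1(x)p_2(y),\qquad\xi(x,y)\triangleq\frac12\ln\frac{P(x,y)}{P(y,x)}.$$
Then $|\xi|\le(W_1+W_2)/2$, and $P(x,y)-P(y,x)=(P(x,y)+P(y,x))\tanh\xi$. Exchanging $x$ and $y$ therefore gives
$$Y_1-Y_2=\iint(x-y)\,P\,d\pi\,d\pi=\iint(x-y)\tanh(\xi)\,P\,d\pi\,d\pi.$$
By Jensen's inequality,
$$d_k(\pi_{t+1})\le\mathbb E\Big[e^{W_1+W_2}\tanh^k\frac{W_1+W_2}{2}\Big]\,d_k(\pi_t).$$
The factor is below $1$ for large $k$. Hence $2\mathbb V(\pi_t)=d_2(\pi_t)\le d_k(\pi_t)^{2/k}\to0$.

*Collapse.* Let $\pi$ have mean $\mu$, fix $0<u\le U$, and put $b(x)\triangleq\mathbb E[g_u(ux+\sqrt uZ)]$. The tower property gives $\int b\,d\pi=\mu$. On $[-H,H]$, we have $0\le g_u'\le\langle(X-\mu)^2\rangle\le e^W\mathbb V(\pi)$. So $b$ is Lipschitz on $[-1,1]$ with constant $u\,\mathbb E[e^W]\,\mathbb V(\pi)$, and
$$|b(\theta)-\mu|\le2u\,\mathbb E[e^W]\,\mathbb V(\pi).$$
Expanding the square in (2) around $\mu$,
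$$\mathcal L(\theta,u)-\mathcal L(\theta,0)\ge\lambda\mathcal I(u)-2(\theta-\mu)(b(\theta)-\mu)\ge u\Big(\frac6U-8\,\mathbb E[e^W]\,\mathbb V(\pi)\Big).$$
For $\pi=\pi_t$ with $t$ large, this is positive. Every user then takes the default, and $\pi_{t+1}$ is a point mass. ∎
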